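\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\spin}{\{-1,+1\}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scH}{\mathcal{H}}
\newcommand{\scP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Fp}{F_{\mathrm{pred}}}
\newcommand{\Fa}{F_{\mathrm{abs}}}
\newcommand{\rg}{\textsc{resistanceGap}}
\newcommand{\lad}{\textsc{ladder}}

\title{Query-Optimal Link Classification\\ on Arbitrary Edge Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study link classification in signed networks whose edges arrive one at a time. The graph is not known in advance, the signs are arbitrary, and each sign must be either queried or predicted as soon as its edge appears. On any stream of $T\ge n$ edges over $n$ nodes, our polynomial-time algorithm makes in expectation at most $1+\eps$ times as many mistakes as the best two-clustering of the nodes, with no additive term. It queries $\scO\bigl(n\eps^{-2}\log(2T/n)\bigr)$ signs in expectation. The link classifiers previously analyzed on general graphs need $n^{1+\Omega(1)}$ queries to reach any constant factor, even when the graph is known and the noise is stochastic. We prove that our query bound is optimal for $T\ge n/\eps^4$, and that $\Theta\bigl(n+n\log(T/n)/\log\rho\bigr)$ queries are necessary and sufficient for every factor $\rho\ge2$. The algorithm spends $\scO(n^2)$ amortized time on a queried edge and constant time on any other edge.
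\end{abstract}

\section{Introduction}
In a signed network, each edge records whether a relationship is friendly or hostile. Link classification is the task of predicting these signs. Its classical inductive bias comes from the theory of social balance~\cite{ch56}: the nodes form two clusters, most edges within a cluster are positive, and most edges between the clusters are negative. Observing that two people interact is often cheap, whereas finding out what they think of each other is expensive. One therefore wants to predict nearly as well as the best two-clustering while asking for few signs.

Cesa-Bianchi, Gentile, Vitale and Zappella~\cite{cgvz12a,cgvz12b} studied this tradeoff on a known graph $G=(V,E)$ with $n$ nodes. In their stochastic model, each sign of a two-clustering is flipped with probability at most $p$, and the \emph{optimality factor} of a learner is its expected number of mistakes divided by $p|E|$. Querying a low-stretch spanning tree gives a polylogarithmic factor~\cite{cgvz12a}, which becomes $\scO(\log n)$ with the trees of the recent preprint~\cite{haj26}. The very fast algorithms of~\cite{cgvz12b} reach a constant factor with $\scO(n^{3/2})$ queries, and replacing their query set by a spanner~\cite{add93} gives a factor $\scO(k)$ with $\scO(n^{1+1/k})$ queries. For adversarial signs, the algorithm of~\cite{cgvz12a} comes within a factor $\scO(\sqrt n)$ of the best two-clustering by querying a constant fraction of the edges. Stronger guarantees are available when the graph is complete~\cite{abe14,tml17}.

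Networks, however, grow over time, and a sign is typically needed when its edge is created. We consider the \emph{selective sampling} version of the problem. Edges arrive in an arbitrary order with arbitrary signs. The learner must immediately query or predict each sign, and it receives no feedback on its predictions. It knows neither the future edges nor the amount of noise.

We determine the query complexity of this problem. Let $\Delta$ be the number of signs violated by the best two-clustering of a stream of $T$ edges. We give a polynomial-time algorithm that makes at most $(1+\eps)\Delta$ expected mistakes with $\scO\bigl(n\eps^{-2}\log(2T/n)\bigr)$ expected queries. With other parameters, it makes at most $\rho\Delta$ expected mistakes with $\scO\bigl(n+n\log(T/n)/\log\rho\bigr)$ expected queries, for any $\rho\ge2$. We prove matching lower bounds, the first one for $T\ge n/\eps^4$. The queries do not depend on the signs, so the algorithm also works in the protocol of~\cite{cgvz12b}. There it replaces a constant factor by $1+\eps$ and $\scO(n^{3/2})$ queries by $\scO(n\eps^{-2}\log n)$, at the price of a larger running time. The algorithm never computes a two-clustering. This matters, because approximating $\Delta$ within a small constant factor is NP-hard~\cite{has01}.

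The general tools we know of do not give such a guarantee. Efficient online algorithms that compete with the best two-clustering~\cite{hks12,chr14} observe every sign. Label-efficient forecasters with $Q$ queries~\cite{cls05} have an additive regret term of order at least $nT/Q$, even when $\Delta$ is small. Selective samplers with provably few queries typically assume a stochastic model for the labels~\cite{cgo09,sssw23,che23}. When all instances are known, one can query a sparsifier and fit a model to it, as is done for regression in~\cite{cp19}, and sparsifiers can be built online~\cite{gkk10,cmp16}. On a stream, however, a good final model is not enough. The predictions are made by the intermediate models, and the next edges may arrive exactly where the current model is wrong.

Our solution has two parts. The first is a predictor that sees all signs, abstains at most $5n$ times, and has no additive regret term. Its cost of learning is charged to the noise on the edges where it abstained. The second part stacks copies of this predictor at geometrically decreasing sampling rates, so that the cost of each copy is charged to the noise one level below. The second part does not use the graph structure, and we also apply it to other inductive biases.

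\section{Preliminaries and notation}
Let $V=\{1,\dots,n\}$. A \emph{stream} is a sequence $(e_1,Y_1),\dots,(e_T,Y_T)$, where $e_t$ is a pair of distinct nodes and $Y_t\in\spin$. A pair may occur several times, possibly with different signs. The stream is fixed before the learner draws its random bits. At time $t$ the learner sees $e_t$. It then either queries $Y_t$, or predicts $Y_t$ without seeing it. We write $Q$ for the number of queries and $M$ for the number of wrong predictions.

A two-clustering $x\in\spin^n$ defines the hypothesis $h(i,j)=x_ix_j$. We denote by $\scH$ the class of these hypotheses, and set
\[
F(h)=\bigl|\{t: h(e_t)\ne Y_t\}\bigr|,\qquad \Delta=\min_{h\in\scH}F(h)~.
\]
A learner has \emph{factor $\rho$} if $\E M\le\rho\Delta$ on every stream. We let $q^*(n,T,\rho)$ be the infimum of the numbers $q$ such that some learner satisfies $\E M\le\rho\Delta$ and $\E Q\le q$ on all streams of length at most $T$.

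A labeling of a graph is \emph{$p$-stochastic}~\cite{cgvz12b} if it is obtained from a two-clustering by flipping each sign with probability at most $p$, with arbitrary correlations between flips. In that case $\E\Delta\le p|E|$. Hence a factor $\rho$ in our sense implies an optimality factor $\rho$ in the sense of~\cite{cgvz12b}.

The following lower bounds hold regardless of running time, and allow the queries to depend on earlier answers.\footnote{Proofs that are not in the main text are given in the appendix.}

\begin{theorem}\label{t:lower}
Let $T\ge n\ge2$.
\begin{enumerate}
\item[(a)] For every $\rho\ge1$,\ \ $q^*(n,T,\rho)=\Omega\bigl(n+n\log(T/n)/\log(2\rho)\bigr)$.
\item[(b)] If $0<\eps\le1$ and $T\ge n/\eps^4$, then $q^*(n,T,1+\eps)=\Omega\bigl(n\eps^{-2}\log(2T/n)\bigr)$.
\end{enumerate}
When $T\le\lfloor n/2\rfloor^2$, both bounds hold even for streams without repeated pairs.
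\end{theorem}

Let $u_1,\dots,u_n$ be the standard basis of $\R^n$. For a pair $(i,j)$ and a sign $\sigma$ we put $b^\sigma_{i,j}=u_i-\sigma u_j$. For $x\in\spin^n$,
\begin{equation}\label{e:sq}
\bigl(x^\top b^\sigma_{i,j}\bigr)^2=4\,\Ind{x_ix_j\ne\sigma}~.
\end{equation}
The \emph{signed Laplacian} of a signed multigraph is the sum of the matrices $bb^\top$ over its edges, where $b=b^Y_{i,j}$ for an edge $(i,j)$ of sign $Y$. For a positive semidefinite matrix $S$ we write
\[
r_S(b)=\lim_{\zeta\downarrow0}b^\top(S+\zeta I)^{-1}b~.
\]
This equals $b^\top S^+b$ if $b$ is in the range of $S$, where $S^+$ is the pseudoinverse, and is infinite otherwise.

We denote by $R_H(i,j)$ the ordinary effective resistance between $i$ and $j$ in a multigraph $H$, ignoring signs. It is infinite if $i$ and $j$ are disconnected. When it is finite, we use two standard facts. First, $(w_i-w_j)^2\le R_H(i,j)\sum_{(k,l)\in H}(w_k-w_l)^2$ for all $w\in\R^n$. Second, adding an edge $(i,j)$ multiplies the number of spanning trees of its component by $1+R_H(i,j)$. Finally, $\clip(z)=\min\{1,\max\{0,z\}\}$.

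\section{Algorithms and their analysis}
The algorithms of~\cite{cgvz12a,cgvz12b} predict a test edge by the product of the signs on one queried path, chosen without looking at the signs. This method cannot achieve our bounds. For $g\ge3$, take a graph with girth larger than $g$ and $n^{1+\Omega(1/g)}$ edges, and flip signs independently with probability $p=1/g$. Each test edge closes a cycle of length more than $g$, so it is mispredicted with probability at least $(1-e^{-2})/2$. The optimality factor is thus $\Omega(g)$ unless half of the edges are queried. We need a rule that combines many paths.

We begin with an intermediate problem, in which all signs are revealed and the learner may abstain a bounded number of times. Online learning with abstentions is studied in~\cite{llws11,zc16,nz20}. The guarantee we need is the following.

\begin{definition}\label{d:pred}
An \emph{$(A,\lambda,\kappa)$-predictor} is a deterministic procedure that, given an instance $e$, either abstains or outputs a distribution on $\spin$. Its state changes only when it is \emph{fed} a labeled example, and it abstains on every instance until it is first fed. On every finite sequence of fed examples it abstains at most $A$ times, and
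\begin{equation}\label{e:pred}
\sum_t\mu_t\le\lambda\Fp(h)+\kappa\Fa(h)\qquad\text{for all }h\in\scH~.
\end{equation}
Here the sum is over the fed examples on which it does not abstain, and $\mu_t$ is the probability it gives to the wrong sign just before being fed. $\Fp(h)$ counts the errors of $h$ on those examples, and $\Fa(h)$ counts the errors of $h$ on the remaining fed examples.
\end{definition}

Our predictor, \rg, is given in Figure~\ref{f:rg}. It stores the edges on which it abstains in a multigraph $H$ with signed Laplacian $L$. It abstains exactly when the resistance in $H$ between the endpoints exceeds one. The next two lemmas show that this happens rarely, and that otherwise $H$ supplies a default sign.

\begin{figure}[h!]
\hrule\medskip
$\rg(\eps)$\qquad Parameter: $0<\eps\le1$. Set $\delta=\eps/4$ and $\eta=\eps/36$.\\
Initialization: $H$ has no edges, and $L=P=0$ are $n\times n$ matrices.

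\smallskip
\textbf{Given a pair $(i,j)$:}\\
{\tt 1.}\ \textbf{If} $R_H(i,j)>1$ abstain. \textbf{Else}\\
{\tt 2.}\qquad choose a sign $\sigma$ such that $b=b^\sigma_{i,j}$ has $r_L(b)\le2$\\
{\tt 3.}\qquad $z\leftarrow\clip\bigl((r_P(b)-r_L(b))/4\bigr)$\\
{\tt 4.}\qquad give probability $\clip\bigl((z-\delta)/(1-2\delta)\bigr)$ to $-\sigma$, and the rest to $\sigma$

\smallskip
\textbf{When fed the pair $(i,j)$ with sign $Y$:}\\
{\tt 5.}\ \textbf{If} Line 1 abstains, add $(i,j)$ to $H$, and add $b^Y_{i,j}(b^Y_{i,j})^\top$ to both $L$ and $P$\\
{\tt 6.}\ \textbf{Else if} Line 4 gives positive probability to $-Y$, set $P\leftarrow P+\eta\,\sigma Y\,bb^\top$
\medskip\hrule
\caption{\label{f:rg}The \rg\ predictor.}
\end{figure}

\begin{lemma}\label{l:count}
The multigraph $H$ always has fewer than $5n$ edges.
\end{lemma}
\begin{proof}
Consider the number of maximal spanning forests of $H$, which is initially one. An edge joining two components leaves this number unchanged, and there are fewer than $n$ such edges. Every other stored edge more than doubles it. If $H$ reached $5n$ edges, it would have at least $2^{4n}$ maximal spanning forests. But these forests all have the same size, which is less than $n$, so there are at most $\binom{5n}{n}\le(5e)^n<2^{4n}$ of them.
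\end{proof}

\begin{lemma}\label{l:sign}
If $R_H(i,j)\le1$, then $r_L(b^\sigma_{i,j})\le2$ for some sign $\sigma$, whatever the signs of the edges of $H$.
\end{lemma}
\begin{proof}
Write $b^\sigma=b^\sigma_{i,j}$. For every $w\in\R^n$,
\[
w^\top Lw\ \ge\sum_{(k,l)\in H}\bigl(|w_k|-|w_l|\bigr)^2\ \ge\ \bigl(|w_i|-|w_j|\bigr)^2=\min_\sigma\,(w^\top b^\sigma)^2~.
\]
Fix $\zeta>0$ and let $a^\sigma=(L+\zeta I)^{-1/2}b^\sigma$. The lines spanned by $a^{+1}$ and $a^{-1}$ form an angle of at most $\pi/2$. A unit vector $\xi$ that bisects this angle satisfies $(\xi^\top a^\sigma)^2\ge\|a^\sigma\|^2/2$ for both signs. Take $w=(L+\zeta I)^{-1/2}\xi$. Then $w^\top Lw\le1$ and $w^\top b^\sigma=\xi^\top a^\sigma$, so $\min_\sigma\|a^\sigma\|^2\le2$. Now let $\zeta\downarrow0$.
\end{proof}

A single noisy edge of $H$ can make many default signs wrong, and the role of $P$ is to correct them. An edge that contradicts its default sign removes some conductance from $P$, while an edge that confirms it adds some. The gap $r_P(b)-r_L(b)$ then serves as an estimate of the quantity in~\eqref{e:sq}.

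\begin{theorem}\label{t:rg}
For every $0<\eps\le1$, $\rg(\eps)$ is a $(5n,\,1+\eps,\,72/\eps)$-predictor.
\end{theorem}

Signed resistances have been used as a link prediction heuristic~\cite{ksl10}. Our proof uses a log-determinant potential, as in metric learning~\cite{dkj07} and in Christiano's algorithm for online max-cut~\cite{chr14}. In our case the reference matrix $L$ is built from observed signs and grows during the run. This replaces an additive term of order $n/\eps$ by one of order $\Fa(h)/\eps$.

\subsection{From abstentions to queries}
Suppose we feed a predictor a random fraction $q$ of the edges. An additive term in its bound would then be multiplied by $1/q$. The term $\kappa\Fa(h)$ behaves better, because it counts only those noisy edges that were sampled. We can even make it small, by sampling the abstentions at a lower rate than the predictions. The edges on which the predictor abstains still have to be classified, so we pass them to a copy with a higher sampling rate.

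The resulting algorithm, \lad, is given in Figure~\ref{f:lad}. Its levels resemble those of refinement sampling for cut sparsifiers~\cite{gkk10}. The level in Line~1 is finite, since a copy that has never been fed abstains. Edges of level $0$ are always queried.

\begin{figure}[h!]
\hrule\medskip
$\lad(B,\theta)$\qquad Parameters: $B\ge2$ and $0<\theta\le B$.\\
Initialization: $\scP_1,\scP_2,\dots$ are fresh copies of a predictor.

\smallskip
\textbf{For} $t=1,2,\dots$\\
{\tt 1.}\ Let the \emph{level} of $e_t$ be the least $k\ge0$ such that $\scP_{k+1}$ abstains on $e_t$\\
{\tt 2.}\ \textbf{With probability} $B^{-k}$\\
{\tt 3.}\qquad query $Y_t$, and if $k\ge1$ feed $(e_t,Y_t)$ to $\scP_k$\\
{\tt 4.}\qquad with probability $\theta/B$, also feed $(e_t,Y_t)$ to $\scP_{k+1}$\\
{\tt 5.}\ \textbf{Otherwise} predict $Y_t$ by a draw from the output of $\scP_k$
\medskip\hrule
\caption{\label{f:lad}The \lad\ selective sampler.}
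\end{figure}

\begin{theorem}\label{t:lad}
Run $\lad(B,\theta)$ with an $(A,\lambda,\kappa)$-predictor, and let $K=AB/\theta$. On every stream of length $T$,
\[
\E M\le(\lambda+\kappa\theta)\,\Delta\qquad\text{and}\qquad\E Q\le K\bigl(3+\log_B(1+T/K)\bigr)~.
\]
\end{theorem}

Combining the two algorithms gives our main result.

\begin{theorem}\label{t:main}
Let $T\ge n\ge2$. With parameters that do not depend on $T$ or $\Delta$, \lad\ run with \rg\ achieves either of the following on every stream of length at most $T$.
\begin{enumerate}
\item[(a)] For any given $\rho\ge2$:\ \ $\E M\le\rho\Delta$ and $\E Q=\scO\bigl(n+n\log(T/n)/\log\rho\bigr)$.
\item[(b)] For any given $0<\eps\le1$:\ \ $\E M\le(1+\eps)\Delta$ and $\E Q=\scO\bigl(n\eps^{-2}\log(2T/n)\bigr)$.
\end{enumerate}
Consequently,
\begin{align*}
q^*(n,T,\rho)&=\Theta\Bigl(n+\frac{n\log(T/n)}{\log\rho}\Bigr)&&\text{for }\rho\ge2,\\
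q^*(n,T,1+\eps)&=\Theta\Bigl(\frac{n\log(2T/n)}{\eps^2}\Bigr)&&\text{for }(n/T)^{1/4}\le\eps\le1.
\end{align*}
\end{theorem}
\begin{proof}
We apply Theorems~\ref{t:rg} and~\ref{t:lad}. For (b), use $\rg(\eps/2)$ with $B=2$ and $\theta=\eps^2/288$. Then $\lambda+\kappa\theta=1+\eps$ and $K=\scO(n/\eps^2)$. For (a) with $\rho\ge146$, use $\rg(1)$ with $B=\theta=(\rho-2)/72$. Then $\lambda+\kappa\theta=\rho$, $K=5n$ and $\log B=\Omega(\log\rho)$. For $2\le\rho<146$, use (b) with $\eps=1$. The lower bounds are those of Theorem~\ref{t:lower}.
\end{proof}

The level of an edge depends only on the unsigned multigraphs stored by the copies. So if $G$ is known, we can list its edges in any order and draw the entire query set before seeing a sign. This is the protocol of~\cite{cgvz12b}.

\begin{corollary}\label{c:batch}
For every graph $G=(V,E)$ and every $0<\eps\le1$, there is a polynomial-time active learner whose query set is independent of the signs and has expected size $\scO\bigl(|V|\eps^{-2}\log(2+|E|/|V|)\bigr)$. It satisfies $\E M\le(1+\eps)\Delta$ for every labeling, and $\E M\le(1+\eps)\,p|E|$ for every $p$-stochastic labeling.
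\end{corollary}

By Fact~1 of~\cite{cgvz12b}, a learner with query set $E_0$ can be forced to make $p|E\setminus E_0|$ expected mistakes. Take $\eps=(|V|/|E|)^{1/4}$ in Corollary~\ref{c:batch}. On any sequence of graphs whose average degree tends to infinity, we then query a vanishing fraction of the edges and match that lower bound up to a factor $1+o(1)$. Note that Theorem~\ref{t:lower} concerns streams only, and does not show that the logarithm is needed when $G$ is known.

Two variants follow from the proof of Theorem~\ref{t:lad}. First, suppose the learner must also predict each queried sign before seeing it. The only additional cost comes from level $0$, and the mistake bound in (b) becomes $(1+\eps)\Delta+\scO(n/\eps^2)$. Second, suppose $(e_t,Y_t)$ may depend on the learner's actions before time $t$. Then the query bounds are unchanged, and the mistake bounds hold with $\min_h\E F(h)$ in place of $\Delta$.

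\subsection{Other inductive biases}
Definition~\ref{d:pred} and Theorem~\ref{t:lad} apply to any class $\scH$ of $\spin$-valued functions on any set of instances. An instance \emph{splits} $S\subseteq\scH$ if two members of $S$ disagree on it. The \emph{eluder dimension} of $\scH$ (see~\cite{lkfs22}) is the largest $d$ for which there are $h\in\scH$ and $e_1,\dots,e_d$ such that each $e_i$ splits the set of hypotheses that agree with $h$ on $e_1,\dots,e_{i-1}$. It is the number of queries needed to make no mistakes on noiseless streams. Arbitrary noise turns out to cost only logarithmic factors more.

\begin{theorem}\label{t:gen}
Let $\scH$ have eluder dimension $d$, where $1\le d\le T$, and let $0<\eps\le1$. There is a learner with factor $1+\eps$ and
\[
\E Q=\scO\Bigl(\frac d{\eps^2}\,\log^2\frac{2d}\eps\,\log\frac{2T}d\Bigr)
\]
on all streams of length at most $T$. Every learner with factor $\rho\ge1$ has $\E Q=\Omega\bigl(d+d\log(T/d)/\log(2\rho)\bigr)$ on some such stream.
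\end{theorem}

The learner in this theorem is not efficient. Its bound has no factor $\log|\scH|$, in analogy with the offline sparsification theorem of Brakensiek and Guruswami~\cite{bg25}. This is important for networks, where $\log|\scH|$ is of order $n$. For example, consider signed hypergraphs in which the sign of a hyperedge is the product of hidden node signs. Here $d\le n$, so a nearly linear number of queries suffices, whatever the size of the hyperedges.

In contrast, partitions into three clusters have $d\ge\lfloor n^2/4\rfloor$. Indeed, in an all-negative complete bipartite graph, any single edge can be made positive by moving its endpoints to the third cluster. With that bias, every finite factor requires $\Omega(n^2)$ queries.

\subsection{Complexity analysis and implementation}
We count arithmetic operations and random draws at unit cost. For rational parameters, all numbers involved have polynomial bit length.

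\begin{theorem}\label{t:time}
\lad\ with \rg\ can be implemented in total time $\scO(T+n^2Q)$, with constant time for each unqueried edge. The expected space is $\scO\bigl(n^2\log(2T)\bigr)$.
\end{theorem}

The implementation needs only rank-one updates of pseudoinverses. It solves no semidefinite program and computes no eigenvectors.

\section{Conclusions and open problems}
We have found the optimal number of queries for link classification on arbitrary streams, for all factors down to $1+(n/T)^{1/4}$, and attained it in polynomial time. The main remaining gap with~\cite{cgvz12b} is speed. For fixed $\eps$ our expected running time is $\scO(T+n^3\log(2T))$, and we do not know whether nearly linear time is possible on a stream. Our guarantees hold in expectation, our constants are not optimized, and we have not run experiments. It is also open whether the factor $\log^2(2d/\eps)$ in Theorem~\ref{t:gen} can be removed for every class, as it can for two-clusterings.

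\section{Appendix with the remaining proofs}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $N=\lfloor n/2\rfloor$ and $m=\lfloor T/N\rfloor$, so that $m\ge T/n$. Call $N$ of the nodes \emph{free} and the others \emph{anchors}. In all the streams below, each free node receives at most $m$ edges, which join it to the anchors in cyclic order. These streams have length at most $T$, and no pair is repeated if $T\le N^2$.

\textbf{Part (a).} Let $S$ be the stream that presents $m$ positive edges for each free node in turn. Since $\Delta=0$ on $S$, a learner with factor $\rho$ almost surely predicts $+1$ on every edge of $S$ that it does not query.

Let $C=2\lceil\rho\rceil+1$. Fix a free node $v$ and an integer $i\ge0$ with $C^{i+1}\le m$. Consider the \emph{window} formed by the edges of $v$ with ranks $C^i+1,\dots,C^{i+1}$. It contains at least $2\rho C^i$ edges. Let $S'$ be obtained from $S$ by making the window negative and stopping at its end. Placing $v$ alone in one cluster shows that $\Delta\le C^i$ on $S'$.

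Run the learner on $S$ and $S'$ with the same random bits. If it makes no query in the window on $S$, then the two runs coincide until the window ends, and almost surely it errs on the whole window of $S'$. Since $\E M\le\rho C^i$ on $S'$, this event has probability at most $1/2$. The same argument applies to the window consisting of the first edge of $v$. There $\Delta=0$ on $S'$, so that edge is almost surely queried. All these windows are disjoint. Hence on $S$,
\[
\E Q\ge N\bigl(1+\tfrac12\lfloor\log_Cm\rfloor\bigr)\ge\tfrac N2\,(1+\log_Cm)~.
\]

\textbf{Part (b).} For $\eps>1/20$ the claim follows from (a) with $\rho=2$. Assume $\eps\le1/20$, so that $m\ge\eps^{-4}\ge20^4$. Set
\[
\beta=10\eps,\qquad \ell_0=\lceil m^{7/8}\rceil,\qquad \ell_i=10^i\ell_0,\qquad I=1+\bigl\lfloor\log_{10}\bigl(m/(2\ell_0)\bigr)\bigr\rfloor~.
\]
Then $I\ge1$, $I=\Omega(\log m)$ and $\sum_{i<I}\ell_i\le m$. The stream has phases $i=0,\dots,I-1$. In phase $i$, each free node $v$ draws an independent uniform hidden sign $s_{v,i}$ and receives $\ell_i$ edges. Each of their signs independently equals $s_{v,i}$ with probability $(1+\beta)/2$.

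Consider a learner with factor $1+\eps$ and at most $q$ expected queries on every stream of length at most $T$. Let $\hat Y_t$ be its prediction, with $\hat Y_t=0$ if it queries, and let $s_t$ be the hidden sign that governs $Y_t$. Let $\alpha_i$ be the average of $\E[\hat Y_ts_t]$ over the edges of phase $i$, and let $q_i$ be the expected number of queries in that phase.

We first bound $\alpha_i$ from above. Fix $v$. Let $\nu_\pm$ be the joint law, given $s_{v,i}=\pm1$, of the other hidden signs, the learner's random bits and the answers it receives. Only queries at $v$ in phase $i$ contribute to the Kullback--Leibler divergence between $\nu_+$ and $\nu_-$. Each contributes $\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2$. Apply Pinsker's inequality in both directions and average. The squared total variation distance is then at most $\frac32\beta^2$ times the expected number of such queries. For an edge of $v$ in phase $i$, $\E[\hat Y_ts_t]$ is at most the total variation distance. Averaging over $v$ and using concavity gives
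\begin{equation}\label{e:info}
\alpha_i\le\sqrt{3\beta^2q_i/(2N)}~.
\end{equation}

Now stop the stream after phase $i$, which does not affect the learner's behavior up to that time. Let $\Lambda=\sum_{i'<i}\ell_{i'}\le\ell_i/9$. Giving each anchor the sign $+1$ and each free node $v$ the sign $s_{v,i}$ shows that
\[
2\,\E\Delta\le N(\Lambda+\ell_i)-\beta N\ell_i~.
\]
The probability of a mistake at time $t$ is $\bigl(\E|\hat Y_t|-\beta\,\E[\hat Y_ts_t]\bigr)/2$. Therefore
\[
2\,\E M\ge N(\Lambda+\ell_i)-q-\beta N(\Lambda+\alpha_i\ell_i)~.
\]
We combine these bounds with $\E M\le(1+\eps)\E\Delta$ and divide by $\beta N\ell_i$ to obtain
\[
\alpha_i\ge1-\frac19-\frac{10\eps}{9\beta}-\frac q{\beta N\ell_i}\ge\frac79-\frac q{\beta N\ell_0}~.
\]
If $q\le\beta N\ell_0/4$, then $\alpha_i\ge1/2$ for all $i$, and~\eqref{e:info} gives $q\ge\sum_iq_i\ge NI/(6\beta^2)$. Otherwise, since $\ell_0\ge m^{1/8}\eps^{-3}$, we have $q\ge Nm^{1/8}/\eps^2$. In both cases $q=\Omega(n\eps^{-2}\log m)$.
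\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rg}]
Initially all resistances are infinite, so the predictor abstains. Lemma~\ref{l:count} bounds the number of abstentions, and Lemma~\ref{l:sign} shows that Line~2 is well defined. It remains to prove~\eqref{e:pred}.

We will check along the way that $P$ stays positive semidefinite with the same range as $L$. Viewing both as operators on this range, define
\[
D(P,L)=\operatorname{tr}(L^{-1}P)-\operatorname{rank}L-\ln\det(L^{-1}P)~,
\]
with $D(0,0)=0$. This is twice the Kullback--Leibler divergence $\mathrm{KL}\bigl(\mathcal N(0,P)\,\|\,\mathcal N(0,L)\bigr)$ between centered Gaussian distributions, and so it is nonnegative. Fix $x\in\spin^n$ with hypothesis $h$. The potential
\[
\Psi=x^\top Px+D(P,L)
\]
starts at zero and is never negative. Consider a fed example $((i,j),Y)$. Let $f=\Ind{x_ix_j\ne Y}$, and let $\Psi'$ be the potential after the update.

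\textbf{Abstentions.} The same matrix $bb^\top$, with $b=b^Y_{i,j}$, is added to $P$ and $L$, so their ranges remain equal. This amounts to adding an independent $\mathcal N(0,bb^\top)$ vector to each of the two Gaussians. By the data processing inequality, $D(P,L)$ does not increase. By~\eqref{e:sq},
\begin{equation}\label{e:abs}
\Psi'-\Psi\le4f~.
\end{equation}

\textbf{Predictions.} Let $\sigma$, $b$ and $z$ be as in Lines 2--3. Put $\ell=z$ if $Y=\sigma$, and $\ell=1-z$ otherwise. In both cases the probability of the wrong sign is $\mu=\clip\bigl((\ell-\delta)/(1-2\delta)\bigr)$. We claim that
\begin{equation}\label{e:step}
\Psi'-\Psi\le4\eta\bigl(f-(1-2\delta)\mu\bigr)~.
\end{equation}
If $\mu=0$ there is no update, and the claim is trivial. Otherwise $\ell>\delta$, and $P$ changes by $\gamma bb^\top$, where $\gamma=\eta\sigma Y$. Write
\[
\tau=r_L(b)\in[0,2],\qquad r=r_P(b),\qquad\bar r=\tau+4z\in[0,6]~.
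\]
If $\gamma>0$ then $z>0$, so $r\ge\bar r$. If $\gamma<0$ then $z<1$, so $r\le\bar r$. In either case $\gamma r\ge\gamma\bar r\ge-6\eta\ge-1/6$. Since $b$ lies in the range of $P$ and $1+\gamma r>0$, the updated matrix is positive semidefinite with the same range.

By the matrix determinant lemma, and because $-\ln(1+s)\le-s+s^2$ for $|s|\le1/2$,
\begin{align*}
\Psi'-\Psi&=\gamma(x^\top b)^2+\gamma\tau-\ln(1+\gamma r)\\
&\le\gamma(x^\top b)^2+\gamma\tau-\ln(1+\gamma\bar r)\\
&\le\gamma\bigl((x^\top b)^2-4z\bigr)+36\eta^2~.
\end{align*}
If $Y=\sigma$, then $\gamma=\eta$, $(x^\top b)^2=4f$ and $z=\ell$. If $Y\ne\sigma$, then $\gamma=-\eta$, $(x^\top b)^2=4(1-f)$ and $z=1-\ell$. So the last expression always equals $4\eta(f-\ell+9\eta)$. Since $9\eta=\delta$ and $\ell-\delta\ge(1-2\delta)\mu$, we obtain~\eqref{e:step}.

Summing~\eqref{e:abs} and~\eqref{e:step} over the fed examples, and using $\Psi\ge0$, gives
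\[
(1-\eps/2)\sum_t\mu_t\le\Fp(h)+\frac{36}\eps\,\Fa(h)~.
\]
The theorem follows because $1/(1-\eps/2)\le1+\eps\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lad}]
Fix $h\in\scH$ and let $f_t=\Ind{h(e_t)\ne Y_t}$. Let $k_t$ be the level of $e_t$. If $k_t\ge1$, let $\mu_t$ be the probability that $\scP_{k_t}$ gives to $-Y_t$, and otherwise let $\mu_t=0$. All three quantities are determined before the random choices of time $t$.

Fix $k\ge1$. The copy $\scP_k$ is fed two kinds of examples: those of level $k$, on which it does not abstain, and those of level $k-1$, on which it does. Let $U_t$ and $W_t$ indicate that it is fed an example of the first and of the second kind at time $t$. By Definition~\ref{d:pred}, for every outcome of the random choices,
\[
\sum_tU_t\mu_t\le\lambda\sum_tU_tf_t+\kappa\sum_tW_tf_t\qquad\text{and}\qquad\sum_tW_t\le A~.
\]
Given the past, $U_t$ has mean $B^{-k}\Ind{k_t=k}$ and $W_t$ has mean $\theta B^{-k}\Ind{k_t=k-1}$. Taking expectations and multiplying by $B^k$, we get
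\begin{align}
\E\sum_{t:\,k_t=k}\mu_t&\le\lambda\,\E\sum_{t:\,k_t=k}f_t+\kappa\theta\,\E\sum_{t:\,k_t=k-1}f_t~,\label{e:level}\\
\E\bigl|\{t:k_t=k-1\}\bigr|&\le AB^k/\theta~.\label{e:size}
\end{align}
Each edge has exactly one level. Summing~\eqref{e:level} over $k\ge1$ therefore gives
\[
\E M\le\E\sum_t\mu_t\le(\lambda+\kappa\theta)F(h)~.
\]

An edge of level $k\ge0$ is queried with probability $B^{-k}$. By~\eqref{e:size}, the expected number of queries at level $k$ is at most $\min\{K,TB^{-k}\}$. The levels below $\lceil\log_B(1+T/K)\rceil$ contribute at most $K$ each, and all the others contribute at most $2K$ together.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gen}]
For the lower bound, take $h$ and $e_1,\dots,e_d$ from the definition of the eluder dimension. For each $i$, some $h_i\in\scH$ agrees with $h$ on $e_1,\dots,e_{i-1}$ and disagrees with it on $e_i$. Present each $e_i$ in turn $\lfloor T/d\rfloor$ times, with sign $h(e_i)$. The window argument of Theorem~\ref{t:lower}(a) applies, with $h_i$ as the comparator when a window of $e_i$ is flipped.

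For the upper bound, we construct for each $\eps\le1/20$ an $(A,1+5\eps,\kappa)$-predictor with $A=\scO\bigl(\frac d\eps\log\frac d\eps\bigr)$ and $\kappa=\scO\bigl(\log\frac d\eps\bigr)$. The claim then follows from Theorem~\ref{t:lad} with $B=2$ and $\theta=\eps/\kappa$, after rescaling $\eps$. The predictor abstains on its first example and ignores it. It then runs in two stages. The first builds up a surplus, which pays for the additive term of the second. Below, a round is a fed example, and $h\in\scH$ is arbitrary.

\textbf{Stage 1.} This is a variant of weighted majority~\cite{lw94}. Let $J=\lceil\log_2(d/\eps)\rceil$. Divide the abstentions of this stage into consecutive blocks $0,1,\dots,J$, each of size $\lceil40d/\eps\rceil$. An abstention in block $j$ has \emph{price} $c_j=2^{j-J-2}$. The stage ends when block $J$ is complete.

We maintain a partition of $\scH$ into weighted sets, initially $\scH$ itself with weight one. A set that is not split by the current instance votes for the common value of its members. If the sets voting for some sign $\sigma$ hold at least a fraction $1-\eps$ of the total weight, we predict $\sigma$, and we halve their weights if this is a mistake. Otherwise we abstain, at the current price $c$, and observe $Y$. The weight of each set voting for $-Y$ is multiplied by $1-c$. Each split set of weight $w$ is replaced by its part that agrees with $Y$, with weight $(1-2c)w$, and its other part, with weight $cw$.

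A mistake multiplies the total weight by at most $(1+\eps)/2\le2^{-(1-2\eps)}$. An abstention multiplies it by at most $e^{-\eps c}$. Let $\bar c\le1/4$ be the last price used, or $c_0$ if there is none. The set containing $h$ is divided at most $d$ times, so its weight is at least $2^{-\Fp(h)}c_0^{\Fa(h)}(1-2\bar c)^d$. Also $1-2\bar c\ge e^{-4\bar c}$. Hence the number $M_1$ of mistakes satisfies
\begin{equation}\label{e:stage1}
(1-2\eps)M_1+\frac{\Gamma}{\ln2}\le\Fp(h)+(J+2)\Fa(h)~,
\end{equation}
where errors are counted within this stage, and $\Gamma$ equals $\eps$ times the sum of the prices of all abstentions so far, minus $4d\bar c$.

In block $0$ we have $\Gamma\ge-4dc_0\ge-\eps$. In a later block, the preceding block alone contributes at least $20d\bar c$, so $\Gamma\ge0$. When the stage ends, $\Gamma\ge10d-d=9d$.

Suppose the sequence ends during this stage. If the right side of~\eqref{e:stage1} is zero, then $M_1<1$, and so $M_1=0$. Otherwise the right side is at least one, and $M_1$ is at most $\frac{1+2\eps}{1-2\eps}\le1+5\eps$ times it. In both cases~\eqref{e:pred} holds.

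\textbf{Stage 2.} We use $2^d$ experts, in the manner of~\cite{bps09}. Expert $g\in\spin^d$ keeps a set, initially $\scH$. If the instance does not split the set, the expert outputs the common value. Otherwise it outputs the next unused coordinate of $g$ and, when the example is fed, restricts the set accordingly. On every sequence, some expert agrees with $h$ throughout.

An expert with $k$ errors so far has weight $e^{-\eta k}$, where $\eta$ is the current learning rate. Let $\sigma$ be the weighted majority sign, and let $m\le1/2$ be the fraction of the weight on $-\sigma$. Unless we abstain, we give probability $(1-\eta/2)m$ to $-\sigma$. Call a round an \emph{upset} if we do not abstain and $Y\ne\sigma$. After $U$ upsets we use
\[
\eta=\max\bigl\{\eps,\ \min\{1,d/(\eps U)\}\bigr\}~,
\]
with $\eta=1$ if $U=0$.

For each $i\ge1$ we keep a counter, initially zero, that governs the rounds with $2^{-i-1}<m\le2^{-i}$. In such a round, we abstain if the counter is at least $1/6$, and then decrease it by $1/6$. If the round is an upset and $\eta>\eps$, we increase the counter by $\eta$. We never abstain when $m=0$. Counters stay in $[0,7/6]$. Their total increase is at most $\sum_{0\le U<d/\eps^2}\min\{1,d/(\eps U)\}$, so this stage has $\scO\bigl(\frac d\eps\log\frac1\eps\bigr)$ abstentions.

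We compare our loss with the mix loss (see~\cite{regk14}). If a fraction $s$ of the weight is wrong in a round, its mix loss is $\phi(s)=-\frac1\eta\ln\bigl(1-(1-e^{-\eta})s\bigr)$. This is the increment, at the current $\eta$, of $-\frac1\eta\ln\bigl(2^{-d}\sum_ge^{-\eta k_g}\bigr)$, where $k_g$ counts the errors of $g$. By the power mean inequality, that quantity does not decrease when $\eta$ is lowered. Let $F_2$ count the errors of $h$ in this stage, and let $U$ now be the final number of upsets. It follows that the total mix loss is at most $F_2+d/\eta_{\mathrm{last}}\le F_2+d+\eps U$.

For $\eta\le1$ we have
\[
\phi(m)\ge(1-\eta/2)m,\qquad\phi(1-m)=1-\tfrac1\eta\ln\bigl(1+(e^\eta-1)m\bigr)\ge1-(1+\eta)m~.
\]
Define the excess of a round as our mistake probability (zero on an abstention) minus the mix loss. The excess is at most $\frac32\eta m$ in an upset, at most $-m/2$ in an abstention, and at most zero in any other round. So whenever counter $i$ changes, the excess is at most $\frac32\,2^{-i}$ times the signed change. These rounds contribute at most $\sum_{i\ge1}\frac32\,2^{-i}\cdot\frac76<2$ in total. Each remaining upset contributes at most $\eps$.

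Let $M_2$ be the sum of our mistake probabilities in this stage. Each upset adds at least $1/2$ to $M_2$, and therefore
\[
M_2\le F_2+d+2+2\eps U\le F_2+d+2+4\eps M_2~.
\]
Add this to~\eqref{e:stage1}, where now $\Gamma\ge9d\ge d+2$. Counting errors over both stages, we obtain
\[
(1-4\eps)(M_1+M_2)\le\Fp(h)+(J+2)\Fa(h)~.
\]
Since $1/(1-4\eps)\le1+5\eps$, this proves~\eqref{e:pred}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:time}]
We allocate a copy of \rg\ when it is first fed. For each allocated copy we store the components of $H$, the projector onto the range of $L$, and the pseudoinverses of $L$, of $P$ and of the unsigned Laplacian of $H$. Feeding an example changes each of these three matrices by rank at most one, so all stored data can be updated in time $\scO(n^2)$~\cite{mey73}. The vectors $b^\sigma_{i,j}$ have two nonzero entries, so Lines 1--4 of Figure~\ref{f:rg} take constant time.

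We also store the current level of every pair of nodes. Resistances never increase, so levels never decrease. After each query we visit every pair, and raise its level for as long as the next copy does not abstain on it. Each query allocates at most one copy, so the level of a pair is raised at most $Q$ times in all. Maintaining this table thus takes time $\scO(n^2Q)$. An unqueried edge needs one table lookup and one prediction.

Finally, $\scP_{k+1}$ is allocated only if an edge of level $k$ is queried, which has probability at most $\min\{1,TB^{-k}\}$. The expected number of allocated copies is therefore $\scO(\log(2T))$, and each uses space $\scO(n^2)$.
\end{proof}

\end{document}
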